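\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dfix}{\Delta^{\mathrm{fix}}}
\newcommand{\Drnd}{\Delta^{\mathrm{rnd}}}
\newcommand{\Dbl}{\Delta^{\mathrm{bl}}}
\newcommand{\Dack}{\Delta^{\mathrm{ack}}}

\begin{document}
\title{The Exact Worst-Case Loss of Fixed Deadlines for the Average Age of Information in Multicast Transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study an access point that multicasts fresh status updates to $N$ devices and must decide when to abandon each one. The simplest rule is a fixed deadline that ignores acknowledgments. We determine how much average age of information (AoI) the best fixed deadline can lose, when restarting is free and the service times are independent and identically distributed (i.i.d.) across devices and updates, with an arbitrary known distribution. Without feedback, the worst-case loss factor is exactly $3(1+\sqrt6)/10\approx1.035$ against i.i.d.\ random deadlines, and exactly $9z/(9z-1)\approx1.044$ against all schedules, where $z>1$ solves $z-\ln z=5/3$. For every unimodal distribution, both losses disappear. Against all causal policies with instantaneous acknowledgments, the factor is at most $1/g^\star$ for every $N$, where $g^\star$ is the minimum of an explicit function of two variables and $1.3000<1/g^\star<1.3004$. This bound is tight for $N=1$. As $N$ grows, the worst-case factor tends to $9z/(9z-1)$, because the largest fraction of the AoI that acknowledgments can save is of order $N^{-1/2}$. Finally, if the devices have different distributions, then fixed deadlines can lose an unbounded factor, whereas i.i.d.\ random deadlines approximate any causal policy within a factor $5$ at all devices simultaneously.
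\end{abstract}

\section{Introduction}
Many Internet of Things (IoT) services rely on one access point (AP) to keep a group of devices informed about a changing state, such as the traffic at an intersection or the positions of robots in a factory. Their quality is commonly measured by the \textit{age of information} (AoI), which is the age of the newest update that a device holds \cite{kaul}. A multicast update reaches different devices at different times. By staying with it, the AP serves the slow devices, but it also lets the information at the fast devices grow old. The basic design decision is therefore when to give up on an update and generate the next one.

Li, Zhou, and Chen \cite{source} analyzed a rule that ends an update at the $K$-th acknowledgment (ACK) or at a deadline, whichever comes first. For shifted exponential service times, they obtained the average AoI with a fixed deadline and with a shifted exponential random deadline. They observed numerically that the fixed deadline is the better of the two once both are tuned. This observation raises two questions. Does a fixed deadline always beat a random one? How far can it be from the best policy, which may use every ACK and the AoI of every device? We answer both questions for arbitrary service time distributions, with sharp constants.

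\subsection{Related Works}
Stopping at the $K$-th ACK was studied in \cite{zhong} and extended to several hops in \cite{buyukates}. The authors in \cite{lin} formulated multicast preemption with rateless codes and per-packet feedback as a Markov decision process, whose state space grows exponentially with the number of devices.

Without feedback, each device sees a bufferless preemptive queue. Its average AoI under renewal arrivals was derived in \cite{talak,soysal}. Talak, Karaman, and Modiano \cite{talak} asked whether determinism minimizes the AoI. For this queue, they proved that periodic generation is the best renewal process of a given rate when the service is exponential.

For one device with feedback, Sun \textit{et al.} \cite{sun} found the optimal policy without preemption. Arafa, Yates, and Poor \cite{arafa} optimized the waiting time under a constant preemption cutoff, and \cite{banerjee} treated a slotted model. For the average \textit{peak} AoI, a constant cutoff is optimal \cite{champati}, in analogy with the restart theorem of Luby, Sinclair, and Zuckerman \cite{luby}. For the average AoI, the closest work is that of Li, \.Ince, and Uysal \cite{li1,li2}. They derived optimality equations for general distributions and action costs, and proved that a constant cutoff is optimal for exponential service. For other distributions, they found numerically that the optimal cutoff depends on the AoI, but that this dependence gains little in average cost. To the best of our knowledge, no sharp distribution-free guarantee for a fixed deadline was known, even for one device.

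\subsection{Main Contributions}
We assume throughout that the service times are independent, that their distributions are known, and that restarting is free. The first three results below concern identically distributed devices.
\begin{itemize}
\item Without feedback, random deadlines can beat every fixed deadline. The worst-case ratio is exactly $1.0348\ldots$ for i.i.d.\ deadlines and $1.0440\ldots$ for arbitrary schedules (Theorems \ref{th:rnd} and \ref{th:bl}). For unimodal distributions, no feedback-free schedule beats fixed deadlines (Theorem \ref{th:uni}).
\item Our main result (Theorem \ref{th:main}) is that, for every distribution and every $N$, fixed deadlines without ACKs are within the factor $1/g^\star=1.300\ldots$ of every causal policy with ACKs. The constant is exact for $N=1$.
\item The largest fraction of the optimal AoI that ACKs can save is $\Theta(N^{-1/2})$ (Theorem \ref{th:large}). Hence, the worst-case ratio tends to $1.0440\ldots$ in large networks, and to $1$ for unimodal distributions.
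\item When the devices have different distributions, fixed deadlines have no finite guarantee, while i.i.d.\ random deadlines are within a factor $5$ of any causal policy at every device (Theorem \ref{th:het}).
\end{itemize}
The sharp bounds follow the usual verification method for average-cost control. What makes them possible is that the AoI of the best fixed deadline imposes a linear differential inequality on the distribution. This reduces the set of all distributions to a small explicit family.

Section \ref{sec:model} gives the model. Sections \ref{sec:blind} and \ref{sec:ack} treat policies without and with feedback. Section \ref{sec:eval} discusses examples, and Section \ref{sec:con} concludes.

\section{System Model}\label{sec:model}
The AP generates update $j$ at time $t_j$, with $t_1=0$, and transmits it during \textit{round} $j$, of length $X_j=t_{j+1}-t_j\in(0,\infty]$. Device $n\in\{1,\ldots,N\}$ has service time $T_{n,j}\in(0,\infty]$. It receives the update at time $t_j+T_{n,j}$ if $T_{n,j}\le X_j$, and then returns an instantaneous ACK. The $T_{n,j}$ are independent. Except in Section \ref{sec:het}, they have a common distribution function $F\not\equiv0$. We write
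\[
\bar F=1-F,\qquad m(t)=\int_0^t\bar F(x)\dd x,\qquad u(t)=1-t/2 .
\]

A \textit{causal policy} is a measurable rule under which the event $\{X_j\le t\}$ is determined by a private random seed and the ACKs received up to and including time $t_j+t$. We require $t_j\to\infty$ almost surely. A round may continue after all ACKs have arrived, so waiting is allowed. Dropping an update and staying silent need not be modeled, since continuing to transmit and ignoring the further ACKs is at least as good.

We shall use the following consequence of causality, as in \cite{li1}. Fix $n$ and $j$, and condition on the seed, the earlier rounds, and the service times of the other devices. Let $d$ be the value that $X_j$ takes when $T_{n,j}=\infty$. Then
\begin{equation}\label{eq:causal}
X_j=d\ \text{ if } T_{n,j}>d,\qquad X_j\ge T_{n,j}\ \text{ if } T_{n,j}\le d .
\end{equation}

Let $\Delta_n(t)$ be the AoI of device $n$, with $\Delta_n(0)=0$, and let $A_n(\tau)=\E\int_0^\tau\Delta_n(t)\dd t$. The average AoI of device $n$ is $\bar\Delta_n=\limsup_{\tau\to\infty}A_n(\tau)/\tau$, and that of the network is $\limsup_{\tau\to\infty}\sum_nA_n(\tau)/(N\tau)$. We denote the infima of the latter over four nested classes by
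\[
\Dfix\ \ge\ \Drnd\ \ge\ \Dbl\ \ge\ \Dack_N .
\]
The classes are \textit{fixed deadlines} ($X_j\equiv d$), \textit{random deadlines} ($X_j$ i.i.d.\ and drawn from the seed), \textit{blind policies} (any sequence drawn from the seed), and all causal policies. The first three use no feedback, and their values do not depend on $N$.

If a round of deterministic length $d$ starts with mean AoI $a$, then its mean area under the AoI curve and its final mean AoI are
\begin{equation}\label{eq:step}
d^2/2+a\,m(d)\qquad\text{and}\qquad a'=d+\bar F(d)\,a .
\end{equation}
Next, suppose that one rule is applied independently in all rounds, with $\E[X^2]<\infty$ (otherwise the average AoI is infinite). The area can be split into the terms $X_j^2/2+X_jW_{j+1}$, where $W_{j+1}$ is the time from $t_{j+1}$ to the next reception at the device. Since $W_{j+1}$ is independent of $X_j$, Wald's identity and the renewal theorem give
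\begin{equation}\label{eq:iid}
\bar\Delta_n=\frac{\E[X^2]}{2\E[X]}+\frac{\E[\min\{T_n,X\}]}{\PP(T_n\le X)} .
\end{equation}
For random deadlines, this is the formula of \cite[Lemma 2]{talak}. In particular,
\begin{equation}\label{eq:fix}
\Dfix=\inf_{d>0}\left\{\frac d2+\frac{m(d)}{F(d)}\right\}.
\end{equation}
If $\Dfix=0$, then all four values vanish, and we exclude this case. In proving lower bounds, we rescale time so that $\Dfix=1$. We call $F$ \textit{admissible} if $\Dfix\ge1$, that is, if
\begin{equation}\label{eq:adm}
m(t)\ge u(t)F(t)\quad\text{for all }t>0 .
\end{equation}

\begin{prop}\label{pr:k}
Let $F$ be admissible. Then $k(t)=(2u(t)-m(t))/u(t)^2$ is nonincreasing on $[0,2)$, with $k(0)=2$. Consequently, $m(t)\ge tu(t)$ on $[0,1]$, and $m(1)\ge1/2$. Moreover, for $d>0$, the numbers $\hat d=\min\{d,1\}$ and $\hat p=\min\{1,m(d)/u(\hat d)\}$ satisfy
\begin{equation}\label{eq:hat}
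F(d)\le\hat p,\qquad m(d)\ge u(\hat d)\hat p,\qquad \hat d\le\hat p\le\min\{1,\hat d/u(\hat d)\}.
\end{equation}
\end{prop}
\begin{proof}
The function $k$ is locally absolutely continuous, and $k'=(uF-m)/u^3\le0$ almost everywhere. The inequality $k\le2$ reads $m(t)\ge tu(t)$. For $d\le1$, \eqref{eq:hat} follows from \eqref{eq:adm} and $du(d)\le m(d)\le d$. For $d>1$, we have $m(d)\ge u(1)$ and $\hat p=1$.
\end{proof}

Finally, $A_n'(\tau)=\E[\Delta_n(\tau)]$ almost everywhere. Integrating $(e^\tau A_n)'$ shows that, for $g\ge0$,
\begin{equation}\label{eq:gron}
A_n(\tau)+\E[\Delta_n(\tau)]+1\ge g\tau\ \text{ for all }\tau\quad\Longrightarrow\quad A_n(\tau)\ge g\tau-g-1\ \text{ for all }\tau .
\end{equation}

\section{Analysis of Average AoI without Feedback}\label{sec:blind}
The extremal examples of this section use the distribution $F^\epsilon$ with mass $\epsilon$ at $\epsilon$ and mass $1-\epsilon$ at $2/3$. By \eqref{eq:fix}, it has $\Dfix\to1$ as $\epsilon\to0$.

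\subsection{Randomly Distributed Deadlines}
Under $F^\epsilon$, the deadlines $\epsilon$ and $2/3$ are almost equally good, but a mixture is better than both. Draw them independently so that the long rounds occupy a fraction $f$ of the time. As $\epsilon\to0$, \eqref{eq:iid} tends to $f/3+1/(1+f/2)$, which equals $2(\sqrt6-1)/3$ at $f=\sqrt6-2$. No other example gains more.

\begin{theorem}\label{th:rnd}
$\displaystyle\sup_F\frac{\Dfix}{\Drnd}=\frac{3(1+\sqrt6)}{10}=1.0348\ldots$
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Arbitrary Deadline Sequences}
Let $z=2.6358\ldots$ be the root of $z-\ln z=5/3$ that exceeds $1$, and let $\beta=1/(9z)$. Define $\kappa(x)=\beta/(1-x)$ on $[0,1-3\beta]$, $\kappa(x)=1/3$ on $(1-3\beta,1]$, and $\kappa(x)=1/2$ on $(1,\infty)$.

\begin{prop}\label{pr:bl}
Let $F$ be admissible, $g=1-\beta$, and $h(x)=x-\int_0^x\kappa$. For all $a\ge0$ and $d>0$, with $a'$ as in \eqref{eq:step},
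\begin{equation}\label{eq:drift}
d^2/2+a\,m(d)+h(a')-h(a)\ge gd .
\end{equation}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{th:bl}
$\displaystyle\sup_F\frac{\Dfix}{\Dbl}=\frac{9z}{9z-1}=1.0440\ldots$
\end{theorem}
\begin{proof}
Let $\Dfix=1$. Condition on the deadline sequence, cut the last round at $\tau$, and sum \eqref{eq:drift} over the rounds. As $h(0)=0$ and $h(x)\le x+1$, \eqref{eq:gron} gives $\Dbl\ge1-\beta$.

For tightness, take $F^\epsilon$, and periodically use $\lceil(\ln z)/\epsilon\rceil$ deadlines $\epsilon$ followed by one deadline $2/3$. As $\epsilon\to0$, the period tends to $\ln z+2/3=z-1$. By \eqref{eq:step}, the mean AoI at time $t$ into the first phase tends to $1-e^{-t}/3$. The area per period therefore tends to
\[
\ln z-\frac{1-1/z}{3}+\frac29+\frac23\Big(1-\frac1{3z}\Big)=(z-1)(1-\beta).\qedhere
\]
\end{proof}

\subsection{Unimodal Service Times}
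The distribution $F^\epsilon$ has two modes, and no unimodal example exists. Recall that $F$ is \textit{unimodal} if it is convex on $[0,M)$ and concave on $[M,\infty)$ for some $M\ge0$. Examples are the shifted exponential, gamma, Weibull, log-normal, Pareto, and uniform distributions.

\begin{theorem}\label{th:uni}
If $F(d)/d$ is quasi-concave on $(0,\infty)$, then $\Dfix=\Drnd=\Dbl$. This holds in particular for every unimodal $F$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Analysis of Average AoI with Feedback}\label{sec:ack}
\subsection{Extremal Distributions and a Threshold Policy}
For $\nu\in[1/2,2/3]$, let $b_\nu\in[0,2/3]$ solve $b^2=4(2\nu-1)(1-b)$, and let $c_\nu=2(1-\nu)$. Define $F_\nu$ by
\[
\bar F_\nu(t)=1\ \text{ for } t<b_\nu,\qquad \bar F_\nu(t)=\frac{(c_\nu-t)^+}{2\nu}\ \text{ for } t\ge b_\nu .
\]
It has an atom at $b_\nu$ followed by a constant density, and $F_{1/2}$ is uniform on $[0,1]$. Direct integration gives
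\begin{equation}\label{eq:mnu}
m_\nu(t)=t\ \text{ on }[0,b_\nu],\qquad m_\nu(t)=2u(t)-u(t)^2/\nu=u(t)F_\nu(t)\ \text{ on }[b_\nu,c_\nu].
\end{equation}
Thus $F_\nu$ has mean $\nu$ and is admissible, and every fixed deadline in its support has average AoI $1$.

For one device, consider the policy that uses very short deadlines while the AoI is below a threshold $\theta$, and otherwise transmits until the ACK arrives. Apply it to $F_\mu$ with an added mass $\epsilon$ at $\epsilon$. We show in Appendix D that, for $\mu>1/2$ and $\theta>0$, its average AoI tends to
\begin{equation}\label{eq:R}
R(\mu,\theta)=\frac{\mu^2+\frac12\E[T^2]+\E[(e^\theta-e^T)^+]-(1-\mu)\E[(\theta-T)^+]}{\mu+\E[(e^\theta-e^T)^+]},\qquad T\sim F_\mu .
\end{equation}
Let $\bar\mu=81/160$, so that $b_{\bar\mu}=1/5$, and define
\begin{equation}\label{eq:gstar}
g^\star=\min\{R(\mu,\theta):\ 1/2\le\mu\le\bar\mu,\ 0\le\theta\le1\}.
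\end{equation}

\begin{prop}\label{pr:ach}
We have $0.769<g^\star<0.7692$ and $\inf_F\Dack_1/\Dfix\le g^\star$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Sharp Bound for All Causal Policies}
For $\mu\in[1/2,\bar\mu]$ and $\gamma\in[0.2308,0.231]$, define
\begin{equation}\label{eq:h}
\theta=\ln\frac{1-\mu}{\gamma},\qquad h(x)=\int_0^x\max\{\mu,1-\gamma e^t\}\dd t,\qquad H(x)=h(x)+\frac{x^2}2-(1-\gamma)x .
\end{equation}
The function $h$ is increasing and concave. It equals $x-\gamma(e^x-1)$ on $[0,\theta]$ and has slope $\mu$ afterwards. Moreover, $H'=h$ on $[0,\theta]$ and $H'(x)=h(\theta)+x-\theta$ afterwards. Hence, $H(0)=H'(0)=0$ and $1/2\le H''\le1$. The next proposition is the core of the argument. Note that the slope $\mu$ is adapted to $F$.

\begin{prop}\label{pr:Q}
Let $F$ be admissible and $\gamma=1-g^\star$. There is $\mu\in[1/2,\bar\mu]$ such that, for all $a\ge0$ and $d>0$,
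\begin{equation}\label{eq:Q}
Q(a,d):=\int_0^d\big(a+H'(t)\big)\bar F(t)\dd t+\bar F(d)\big(h(a+d)-h(d)\big)-h(a)\ \ge\ 0 .
\end{equation}
\end{prop}
\begin{proof}
See Appendix E.
\end{proof}

\begin{theorem}\label{th:main}
For every common distribution $F$, every $N$, and every causal policy, each device satisfies
\[
\liminf_{\tau\to\infty}A_n(\tau)/\tau\ \ge\ g^\star\Dfix .
\]
The constant is the best possible for $N=1$. Thus
\[
\sup_{N,F}\frac{\Dfix}{\Dack_N}=\sup_F\frac{\Dfix}{\Dack_1}=\frac1{g^\star}\in(1.3000,\,1.3004).
\]
\end{theorem}
\begin{proof}
Let $\Dfix=1$, take $h$ from Proposition \ref{pr:Q}, and cut the rounds at time $\tau$. Consider a round that starts before $\tau$ with $\Delta_n(t_j)=a$, and condition as in \eqref{eq:causal}. Write $T=T_{n,j}$ and
\[
V=\int_{t_j}^{t_{j+1}}(\Delta_n(t)-g^\star)\dd t+h(\Delta_n(t_{j+1})).
\]
If $T\le d$, then $V=aT+H(X_j)\ge aT+H(T)$, since $H$ is increasing. If $T>d$, then $V=ad+H(d)+h(a+d)-h(d)$. The conditional mean of $V-h(a)$ is therefore at least $Q(a,d)\ge0$.

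The partial sums of $V-h(a)$ over the rounds telescope, and they are bounded because $\Delta_n\le\tau$. Dominated convergence gives $A_n(\tau)+\E[h(\Delta_n(\tau))]\ge g^\star\tau$. Since $h(x)\le x$, the bound follows from \eqref{eq:gron}. Proposition \ref{pr:ach} gives tightness and the numerical range.
\end{proof}

\subsection{Value of Feedback in Large Networks}
With many devices, one termination time must serve all of them, and the ACKs lose their value. We compare a causal policy with the blind policy that runs it on simulated service times.

\begin{theorem}\label{th:large}
There is an absolute constant $C$ such that $\Dack_N\ge(1-C/\sqrt N)\,\Dbl$ for every $F$ and $N$. For the uniform distribution on $[0,1]$, $\Dack_N\le\big(1-1/(35\sqrt N)\big)\Dbl$ for every $N$.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

Combining this with Theorems \ref{th:bl} and \ref{th:uni} gives the following.

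\begin{corollary}
As $N\to\infty$, $\sup_F\Dfix/\Dack_N=9z/(9z-1)+O(N^{-1/2})$. The supremum over unimodal $F$ is $1+\Theta(N^{-1/2})$.
\end{corollary}

\subsection{Devices with Different Distributions}\label{sec:het}
For identical devices, randomizing the deadline gains a few percent at most. It can be essential when the devices differ.

\begin{theorem}\label{th:het}
Let the service times be independent, with a distribution $F^{(n)}$ that depends on the device.
\begin{enumerate}
\item[(a)] Already for $N=2$, the ratio $\Dfix/\Drnd$ is unbounded.
\item[(b)] For every causal policy with finite averages $\bar\Delta_1,\ldots,\bar\Delta_N$ and every $\delta>0$, there is one i.i.d.\ random deadline policy, using no feedback, under which each device $n$ has average AoI at most $5\bar\Delta_n+\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

\section{Performance Evaluation and Discussions}\label{sec:eval}
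Consider first the shifted exponential distribution of \cite{source}, with rate $\lambda_s$ and shift $c_0$. The expression in \eqref{eq:fix} is $d/2+1/\lambda_s+c_0/(1-e^{-\lambda_s(d-c_0)})$, which is minimized at
\[
d^\star=c_0+\lambda_s^{-1}\operatorname{arcosh}(1+\lambda_sc_0).
\]
By Theorem \ref{th:uni}, this deadline is optimal among all blind policies. For $\lambda_s=1/3$ and $c_0=0.1$, we obtain $d^\star\approx0.87$ and $\Dfix\approx3.88$. This is close to the best deadline $0.9$ reported in \cite{source}, where a round also ends at the seventh of ten ACKs. By Theorem \ref{th:main}, no use of ACKs brings the average AoI below $2.98$, for any $N$.

Consider next the uniform distribution on $[0,1]$ with one device. Every fixed deadline $d\le1$ has average AoI $1$, and no blind policy does better. Restarting at each ACK gives $5/6$. The computation in Appendix D applies to this distribution as well, because $F(\epsilon)=\epsilon$, and it shows that the threshold policy achieves less than $0.7692$. Theorem \ref{th:main} shows that no policy achieves $0.769$. Hence, the uniform distribution is almost the worst case, and unimodality does not remove the value of feedback for one device.

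A fixed deadline is a constant cutoff combined with a particular waiting rule. Theorem \ref{th:main} therefore also shows that the optimized policy of \cite{arafa} is within the factor $1.3004$ of the optimum of \cite{li1,li2} when the action costs are zero. The guarantee remains valid against policies with delayed or lost ACKs, since a causal policy can simulate them. Our results do not cover action costs, correlated service times, or feedback on partial reception. We do not claim that the factor $5$ in Theorem \ref{th:het} is sharp.

\section{Conclusions}\label{sec:con}
We compared fixed deadlines with all causal ways of terminating multicast updates, for independent service times and free restarts. For identical devices, the exact worst-case loss factors are $1.0348\ldots$ against random deadlines, $1.0440\ldots$ against all feedback-free schedules, and $1.300\ldots$ against all causal policies, where the last worst case occurs with one device. For unimodal distributions, fixed deadlines are optimal without feedback, and asymptotically optimal with feedback as $N$ grows. For devices with different distributions, random deadlines retain a constant-factor guarantee and fixed deadlines do not. The exact worst case for each finite $N\ge2$ remains open.

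\section*{Appendix}
\subsection{Proof of Theorem \ref{th:rnd}}
The example before the theorem gives the lower bound on the supremum. For the upper bound, let $\Dfix=1$, let $D$ be the random deadline, and let $\hat D,\hat p$ be given by Proposition \ref{pr:k} at $d=D$. Since $D^2-\hat D^2\ge D-\hat D$ and $\hat D^2\le\hat D$, we have $\E[D^2]/\E[D]\ge\E[\hat D^2]/\E[\hat D]$.

Put $w=\hat p/\hat D$. By \eqref{eq:hat}, $1\le w\le\min\{1/\hat D,1/u(\hat D)\}\le3/2$. Let $\tilde\E[\,\cdot\,]=\E[\hat D\,\cdot\,]/\E[\hat D]$ and $s=\tilde\E[w]$. Then \eqref{eq:iid} and \eqref{eq:hat} give
\begin{equation}\label{eq:cov}
\bar\Delta_n\ge\frac{\E[\hat D^2]}{2\E[\hat D]}+\frac{\E[u(\hat D)\hat p]}{\E[\hat p]}=1-\frac{\tilde\E[\hat D(w-s)]}{2s}.
\end{equation}
If $s=1$, then $w=1$ almost surely and $\bar\Delta_n\ge1$. Otherwise, we claim that
\[
\hat D\,(w-s)(s-1)/s\ \le\ \tfrac23(5-2\sqrt6)\,(w-1).
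\]
This is clear for $w\le s$. For $w>s$, use $\hat D\le1/w$ and $(w-s)(s-1)/s\le(\sqrt w-1)^2$. The left side divided by $w-1$ is then at most $(\sqrt w-1)/(w(\sqrt w+1))$. This function increases on $[1,3/2]$ and ends at $\frac23(5-2\sqrt6)$, which proves the claim. Applying $\tilde\E$, dividing by $s-1$, and substituting into \eqref{eq:cov} yields $\bar\Delta_n\ge1-(5-2\sqrt6)/3=2(\sqrt6-1)/3$.

\subsection{Proof of Proposition \ref{pr:bl}}
The function $h$ is increasing, and so is $d^2/2-gd$ for $d\ge1$. By \eqref{eq:hat}, we may replace $(d,F(d),m(d))$ by $(\hat d,\hat p,u(\hat d)\hat p)$. Dropping the hats, we have $a'=a+d-pa$, and \eqref{eq:drift} becomes
\begin{equation}\label{eq:kap}
d\Big(\frac{a'-a}2+\beta\Big)\ge\int_a^{a'}\kappa(x)\dd x .
\end{equation}

Suppose that $a'>a$. As $p\ge d$, we have $a'-a\le d(1-a)$. Thus $a<a'\le1$ and $d\ge(a'-a)/(1-a)$. The left side of \eqref{eq:kap} is then at least the integral over $[a,a']$ of
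\[
\frac{(x-a)+\beta}{(x-a)+(1-x)}\ \ge\ \min\Big\{1,\frac\beta{1-x}\Big\}\ \ge\ \kappa(x).
\]

Suppose that $a'\le a$. Then $a\ge d/p$, so $a'\ge d/p\ge\max\{d,u(d)\}\ge2/3$. Inequality \eqref{eq:kap} is trivial if $a-a'\le2\beta$. Otherwise, it suffices to prove it with $d$ replaced by $y=\min\{a',1\}\ge d$, that is, to prove $\int_{a'}^a(y/2-\kappa)\le\beta y$. The integrand is nonnegative below $1$ and nonpositive above $1$. It is thus enough to show that
\[
\phi(y):=\beta y+\int_y^1\kappa-\frac{y(1-y)}2\ge0\quad\text{on }[2/3,1].
\]
We have $\phi(2/3)=\beta(5/3+\ln z-z)=0$. The derivative $\phi'(y)=\beta-\kappa(y)+y-1/2$ equals $1/6-2\beta>0$ at both $2/3$ and $1-3\beta$. It is concave between these points and increasing afterwards. Hence, $\phi\ge0$.

\subsection{Proof of Theorem \ref{th:uni}}
Let $I(x)=\{d>0:xF(d)\ge d\}$. These sets increase with $x$, and quasi-concavity means that they are intervals. Suppose that $F$ is unimodal. Then $F(d)/d$ is nondecreasing on $(0,M]$, and $I(x)\cap[M,\infty)$ is an interval by concavity, so $I(x)$ is an interval. It remains to prove the first statement.

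Let $\Dfix=1$. In this proof, we take
\[
\kappa(x)=\tfrac12\min\{1,\sup I(x)\},\qquad h(x)=x-\int_0^x\kappa+\mathbf 1\{I(x)\ne\emptyset\},
\]
with $\sup\emptyset=0$. Then $h(0)=0$ and $h(x)\le x+1$. As in Theorem \ref{th:bl}, it suffices to prove \eqref{eq:drift} with $g=1$. Put $\sigma=m(d)-u(d)F(d)\ge0$ and
\[
L=d^2/2+a\big(m(d)-F(d)\big)=d(a'-a)/2+a\sigma .
\]
We must show that $L$ plus the change of the indicator is at least $\int_a^{a'}\kappa$. We always have
\begin{equation}\label{eq:L}
L\ge\hat d\,(a'-a)/2 ,
\end{equation}
where for $d>1$ we use $d^2\ge d$ and $m(d)\ge1/2\ge F(d)/2$. Note that $a'\le a$ if and only if $d\in I(a)$.

\textit{Case 1: $I(a)=\emptyset$.} If $I(a')=\emptyset$, then $\kappa=0$ on $[a,a']$ and $L\ge0$. Otherwise, the indicator gains $1$, while $\int_a^{a'}\kappa-L\le(1-\hat d)d/2\le1$.

\textit{Case 2: $d\in I(a)$.} Then $d/F(d)\le a'\le a$, so $d\in I(x)$ for all $x\in[a',a]$. The indicator is unchanged and $\kappa\ge\hat d/2$ on $[a',a]$, so \eqref{eq:L} suffices.

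\textit{Case 3: $I(a)$ is nonempty and lies to the left of $d$.} Then $a'F(d)\le d$, and $d\notin I(x)$ for $x\in[a,a')$. As $I(x)$ is an interval containing $I(a)$, we get $\kappa(x)\le\hat d/2$. Again \eqref{eq:L} suffices.

\textit{Case 4: $d\notin I(a)$, and $I(a)$ contains some $s>d$.} Since $\kappa\le1/2$, it suffices to prove $a\sigma\ge(a'-a)/2$. Put $r=F(d)/d$, so that $r<1/a\le F(s)/s$ and $a'-a=d(1-ra)$. Quasi-concavity gives $F(t)\le rt$ on $(0,d]$ and $F(t)\ge rt$ on $[d,s]$. The first bound gives $m(d)\ge d-rd^2/2$, that is, $\sigma\ge d(1-r)$. This settles the case $a\ge1$.

If $a<1$, then $s\le aF(s)<1$. The second bound and \eqref{eq:adm} at $s$ give
\[
m(d)\ge su(s)/a-(s-d)+r(s^2-d^2)/2 .
\]
Equivalently, $\sigma\ge d(1-r)+sB$, where $B=u(s)/a-1+rs/2$. For either sign of $B$, one of the two lower bounds on $\sigma$ implies $\sigma\ge d(1-r+B)=u(s)(a'-a)/a$. Since $u(s)\ge1/2$, the proof is complete.

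\subsection{Proof of Proposition \ref{pr:ach}}
\textit{1) Achievability.} Since $R$ is continuous, it suffices to approach $R(\mu,\theta)$ for $\mu>1/2$ and $\theta>0$. Let $\epsilon<\min\{b_\mu,\theta\}$. Let the service time equal $\epsilon$ with probability $\epsilon$, and follow $F_\mu$ otherwise. For $\epsilon\le d<b_\mu$, we have $m(d)/F(d)\ge1$. For $d\ge b_\mu$, we have $m(d)\ge(1-\epsilon)m_\mu(d)$ and $F(d)\le(1+\epsilon/b_\mu)F_\mu(d)$. Thus $\liminf_{\epsilon\to0}\Dfix\ge1$.

Use a \textit{short} round of length $\epsilon$ when the AoI is below $\theta$. Otherwise, use a \textit{long} round that ends at the ACK. A cycle runs from the end of one long round to the end of the next, and it starts with AoI $x$ equal to the previous service time. To reach $\theta$ takes $i=\lceil(\theta-x)^+/\epsilon\rceil$ consecutive failures initially, and $l=\lceil\theta/\epsilon\rceil-1$ after any success. The mean duration of the short rounds is thus
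\[
\big(1-(1-\epsilon)^i\big)(1-\epsilon)^{-l}\ \longrightarrow\ (e^\theta-e^x)^+ .
\]
A short round that starts at AoI $a$ has area $\epsilon a+O(\epsilon^2)$, and it changes the AoI by $\epsilon-\epsilon a$ on average. By optional stopping, the mean area of the short rounds tends to $(e^\theta-e^x)^+-(\theta-x)^+$. The long round has limiting mean length $\mu$ and mean area $\mu\max\{x,\theta\}+\E[T^2]/2$. Averaging over $x$ gives the numerator and the denominator of \eqref{eq:R}. After the first cycle, the cycles are stationary and $1$-dependent, and the AoI is bounded. The average AoI is therefore the ratio of the mean area to the mean length, which tends to $R(\mu,\theta)$.

\textit{2) Reformulation.} Let $\gamma\in[0.2308,0.231]$. Multiply $R(\mu,\theta)-(1-\gamma)$ by the denominator of \eqref{eq:R}. The product has $\theta$-derivative $\PP(T<\theta)(\gamma e^\theta-1+\mu)$ almost everywhere, so it is minimized at the $\theta\in(0,1)$ of \eqref{eq:h}. For that $\theta$,
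\[
h(x)=h(\theta)+\mu(x-\theta)+\gamma(e^\theta-e^x)^+-(1-\mu)(\theta-x)^+ ,
\]
and $h(\theta)-\mu\theta=\psi(\mu)$, where
\[
\psi(\nu):=\max_{a\in\mathbb R}\{a-\gamma(e^a-1)-\nu a\}=(1-\nu)\ln\frac{1-\nu}\gamma-(1-\nu)+\gamma .
\]
Hence, the minimum of the product is
\begin{equation}\label{eq:G}
G(\mu,\gamma)=\E[H(T)]-\psi(\mu),\qquad T\sim F_\mu ,
\end{equation}
and $G(\mu,\gamma)$ has the sign of $\min_\theta R(\mu,\theta)-(1-\gamma)$.

\textit{3) Numerical range.} For $\mu=1/2$, integration gives $G(1/2,\gamma)=3\gamma/2-1/3-(1+\ln2\gamma)^2/4$. Since $-\ln0.4616=0.7730565\ldots$ and $-\ln0.462=0.7721903\ldots$, we get
\[
G(1/2,\,0.2308)<-9\cdot10^{-6},\qquad G(1/2,\,0.231)>1.9\cdot10^{-4}.
\]
The first inequality gives $g^\star<0.7692$.

Now fix $\gamma=0.231$. Write $b=b_\mu\le1/5$ and $\delta=\mu-1/2=b^2/(8(1-b))\le b^2/6.4$. Let $H_0$ be the function $H$ for $\mu=1/2$. Then $H\ge H_0$, $H_0(1)<0.35$, and $J_0:=\int_0^1H_0=G(1/2,\gamma)+\psi(1/2)<0.12$. On $[0,1/5]$, we have $H(t)=t^2/2-\gamma(e^t-1-t)\in[0.376t^2,0.385t^2]$. The atom of $F_\mu$ has mass at least $b$, so
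\[
\E[H(T)]\ge\frac1{1+2\delta}\int_0^{1-2\delta}H_0+bH(b)-\int_0^bH\ \ge\ J_0-0.94\,\delta+0.24\,b^3 .
\]
Moreover, $\psi'(\nu)=-\ln((1-\nu)/\gamma)<-0.75$ on $[1/2,\bar\mu]$. It follows that
\[
G(\mu,\,0.231)\ge1.9\cdot10^{-4}-0.03\,b^2+0.24\,b^3>0 ,
\]
because the last two terms have minimum $-1/14400$, at $b=1/12$. Hence, $g^\star>0.769$.

\subsection{Proof of Proposition \ref{pr:Q}}
We have $0.2308<\gamma<0.231$. For every $\mu\in[1/2,\bar\mu]$, \eqref{eq:gstar} and \eqref{eq:G} give $G(\mu,\gamma)\ge0$. Put $\eta=h(\theta)=\theta-1+\mu+\gamma$. Each of $\theta$, $\eta$, and $\eta+\mu$ is nonincreasing in $\mu$ and in $\gamma$. Evaluating them at the corners of the parameter range gives
\begin{equation}\label{eq:const}
0.759<\theta<0.774,\qquad\eta<0.504,\qquad\eta+\mu>1 .
\end{equation}

\textit{Step 1: Choice of $\mu$ and reduction to $F_\nu$.} The function $m-u$ is strictly increasing. As $m(t)\le t$ and $m(1)\ge1/2$, its root $c_F$ lies in $[2/3,1]$. Put $\mu_F=u(c_F)\in[1/2,2/3]$ and choose
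\[
\mu=\min\{\mu_F,\bar\mu\}.
\]
We have $m(d)\ge\mu F(d)$ for all $d$, by \eqref{eq:adm} if $d\le c_F$ and by $m(d)\ge\mu_F$ otherwise. For $a\ge\theta$, $Q(a,d)$ is affine in $a$ with slope $m(d)-\mu F(d)\ge0$. We may therefore fix $a\in[0,\theta]$.

Let $\tilde d=\min\{d,c_F\}$. The first two terms of \eqref{eq:Q} are nonnegative, and the first is nondecreasing in $d$. With \eqref{eq:adm}, this gives
\begin{equation}\label{eq:Qlow}
Q(a,d)\ge\int_0^{\tilde d}(a+H')\bar F+\Big(1-\frac{m(\tilde d)}{u(\tilde d)}\Big)\big(h(a+\tilde d)-h(\tilde d)\big)-h(a).
\end{equation}
Put $\nu=1/k(\tilde d)$. Since $k(c_F)=1/\mu_F$, Proposition \ref{pr:k} gives $\nu\in[1/2,\mu_F]$. It also gives $m\le2u-u^2/\nu$ on $[0,\tilde d]$, with equality at $\tilde d$. The quantity
\[
2u(t)-u(t)^2/\nu-t=\big(4(2\nu-1)(1-t)-t^2\big)/(4\nu)
\]
is positive for $0\le t<b_\nu$, whereas $m(t)\le t$. Hence, $b_\nu\le\tilde d\le c_F\le\min\{c_\nu,c_\mu\}$. By \eqref{eq:mnu}, $m\le m_\nu$ on $[0,\tilde d]$, with equality at $\tilde d$. Integration by parts gives
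\[
\int_0^{\tilde d}(a+H')\bar F=\big(a+H'(\tilde d)\big)m(\tilde d)-\int_0^{\tilde d}H''m .
\]
Thus the right side of \eqref{eq:Qlow} is at least $Q_\nu(\tilde d)$, where $Q_\nu(d)$ denotes \eqref{eq:Q} with $F_\nu$ in place of $F$ and with the same $a$, $h$, and $H$.

It remains to prove $Q_\nu\ge0$ on $[b_\nu,\min\{c_\nu,c_\mu\}]$, given that either $\nu\le\mu$ or $\mu=\bar\mu$. The function $Q_\nu$ is continuous on this interval. We show that its minimum lies at an endpoint, and then check both endpoints.

\textit{Step 2: There is no interior minimum.} Let $b=b_\nu<d<c_\nu$, $v=c_\nu-d$, and $y=a+d$. Then
\begin{equation}\label{eq:v}
1-v=d+\frac{b^2}{4(1-b)} .
\end{equation}
Using $a+H'(d)+h'(y)-h'(d)=H'(y)$, we obtain
\[
2\nu\,Q_\nu'(d)=S(d):=vH'(y)-h(y)+h(d).
\]
Let $S'$ denote the right derivative of $S$. Then
\begin{align*}
y<\theta:&\quad S=h(d)-(1-v)h(y),& S'&=h'(d)-h(y)-(1-v)h'(y);\\
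y=\theta+s,\ s\ge0:&\quad S=h(d)-(1-v)\eta-s(\mu-v),& S'&=v-s+h'(d)-\eta-\mu .
\end{align*}
We show that $S>0$ or $S'<0$ at every such $d$, which rules out a local minimum.

Suppose that $b\ge1/2$. Then $d>1/2$ and $v<3/8$ by \eqref{eq:v}. Also $h'(d)\le1-0.23\sqrt e<0.621$ and $h(y)\ge h(1/2)>0.35$. If $y<\theta$, then $S'<0.621-0.35-5/16<0$. If $y\ge\theta$, then $S'<0.375+0.621-1<0$ by \eqref{eq:const}.

Suppose that $b<1/2$. Then $1-v\le5d/4$ by \eqref{eq:v}. If $y<\theta$, then concavity gives $h(d)\ge\eta d/\theta$, so $S\ge\eta d(1/\theta-5/4)>0$. Now let $y\ge\theta$ and $S'\ge0$. By \eqref{eq:const},
\[
0\le s<v-(1-h'(d))\le v-0.23 .
\]
This forces $d<0.6$, since otherwise $v\le0.4<0.23e^{0.6}\le1-h'(d)$. By concavity, $h(d)\ge d\,h(0.6)/0.6>0.683d$. As $(1-v)\eta\le0.63d$, we obtain
\[
S>0.053\,d-s(\mu-v).
\]
The right side is positive if $v\ge\mu$. If $v<\mu$, then $d\ge0.8(1-\bar\mu)=0.395$, so $0.053d>0.02$, while $s(\mu-v)\le(\bar\mu-0.23)^2/4<0.02$. Again $S>0$.

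\textit{Step 3: The left endpoint.} Let $d=b_\nu\le2/3<\theta$. By \eqref{eq:mnu}, $p:=\bar F_\nu(d)=(2-3d)/(2-d)$. We have $h(x)\ge x-\gamma(e^x-1)$ for all $x\ge0$, with equality at $a$ and at $d$. Therefore,
\[
Q_\nu(d)\ge H(d)+a(d+p-1)+\gamma(e^a-1)(1-pe^d).
\]
Here $d+p-1=-d^2/(2-d)$. The power series of $(2-3d)e^d$ shows that it is at most $2-d-2d^2$, so $1-pe^d\ge2d^2/(2-d)$. Thus
\[
Q_\nu(d)\ge H(d)-\frac{d^2}{2-d}\big(a-2\gamma(e^a-1)\big)\ge0 ,
\]
because $H(d)\ge d^2/4$ and $a-2\gamma(e^a-1)\le2\gamma-1-\ln2\gamma<1/4$.

\textit{Step 4: The right endpoint.} From now on, write $b=b_\mu\le1/5$ and $c=c_\mu>\theta$, so that $u(c)=\mu$. Since $Q_\nu$ is constant beyond $c_\nu$, we must show that $Q_\nu(c)\ge0$. Let $J_\nu=\int_0^cH'\bar F_\nu$ and $\delta=m_\nu(c)-\mu$. The inequality $G(\mu,\gamma)\ge0$ reads $J_\mu\ge\psi(\mu)$.

On $[0,b]$, we have $m_\nu(t)\le t=m_\mu(t)$. On $[b,c]$, Proposition \ref{pr:k} for $F_\nu$ gives $k(t)\ge k(c)=1/\mu-\delta/\mu^2$, that is, $m_\nu\le m_\mu+\delta u^2/\mu^2$. Integration by parts yields, for either sign of $\delta$,
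\begin{equation}\label{eq:Lam}
J_\nu\ge J_\mu-\Lambda\delta,\qquad\Lambda=\int_b^cH''(t)\Big(\frac{u(t)^2}{\mu^2}-1\Big)\dd t-H'(b).
\end{equation}
The integral $\int_b^c(u^2/\mu^2-1)$ has a nonnegative integrand. It decreases with $\mu$, and it equals $833/1080=0.771\ldots$ at $\bar\mu$. Since $1/2\le H''\le1$, we always have $\Lambda>0.385-0.2>0$. For $\mu=\bar\mu$, we also have $\Lambda<0.772-0.1<0.7$.

If $\nu\le\mu$, then $m_\nu(c)=\mu F_\nu(c)$ by \eqref{eq:mnu}, so $\delta\le0$. As $h(a+c)-h(c)=\mu a$, \eqref{eq:Lam} gives
\[
Q_\nu(c)=\mu a+J_\nu-h(a)\ge J_\mu-\psi(\mu)\ge0 .
\]

If $\nu>\mu=\bar\mu$, then $\delta=\nu-\mu$ and $Q_\nu(c)=\nu a+J_\nu-h(a)\ge J_\nu-\psi(\nu)$. For $\nu\le0.53$, we have $-\psi'\ge\ln(0.47/0.231)>0.7>\Lambda$ on $[\mu,\nu]$. Hence, \eqref{eq:Lam} gives $J_\nu-\psi(\nu)\ge J_\mu-\psi(\mu)\ge0$. For $\nu>0.53$, note that $J_\nu$ is the mean of the convex function $H$ under $F_\nu$. Jensen's inequality and direct evaluation give
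\[
J_\nu\ge H(0.53)>0.101>0.096>\psi(0.53)\ge\psi(\nu).
\]
This completes the proof.

\subsection{Proof of Theorem \ref{th:large}}
Below, $C$ denotes absolute constants. Fix a causal policy and cut its rounds at $\tau$. For $0<r\le t\le\tau$, let $Y(r,t)$ be the fraction of devices that, by time $t$, have received no update generated in $[r,t]$. Define
\[
P(r,t)=\prod_{j:\ r\le t_j\le t}\bar F(\min\{X_j,t-t_j\}).
\]
The mean area per device is $A=\E\iint Y$. Consider the blind policy that runs the given policy on simulated service times and uses the resulting round lengths. Its mean area is $\tilde A=\E\iint P$. We prove $\tilde A-A\le C\tilde A/\sqrt N$, which gives the first claim as $\tau\to\infty$.

\textit{Step 1: A coupling.} Let $\mathcal F_r$ contain the seed and the ACKs up to time $r$. With $0/0=0$, put
\[
K_r=\sqrt N\sup_{t\in[r,\tau]}\frac{(P(r,t)-Y(r,t))^+}{P(r,t)^{1/4}} .
\]
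We claim that $\E[K_r^4\mid\mathcal F_r]\le C$. Condition on the history up to the first generation time at or after $r$, and generate the subsequent rounds as follows. Take independent uniform variables $U_1,\ldots,U_N$ on $(0,1)$. Let $P_j$ be the product of $\bar F(X_i)$ over the rounds $i<j$ with $t_i\ge r$. If $U_n<P_j$, define $T_{n,j}$ by requiring that $T_{n,j}>x$ if and only if $U_n<P_j\bar F(x)$. Give the other devices fresh samples from $F$.

By induction, the devices with $U_n<P_j$ are those that have received nothing in these rounds. Given the ACK history, their $U_n$ are independent and uniform on $(0,P_j)$. The ACK process thus has the correct law, and $Y(r,t)=\hat U(P(r,t))$, where $\hat U(p)=\#\{n:U_n<p\}/N$.

The claim is now a standard bound for the weighted empirical process \cite{shorack}, which we verify. The process $(p-\hat U(p))/p$ is a martingale as $p$ decreases, and $\E[(q-\hat U(q))^4]\le4q^2/N^2$ for $q\ge1/N$. Doob's inequality gives
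\[
\E\Big[\sup_{q\le p\le\min\{2q,1\}}N^2(p-\hat U(p))^4/p\Big]\le Cq .
\]
Sum this over $q=2^i/N<1$, $i\ge0$, and use $\sqrt Np^{3/4}\le1$ for $p\le1/N$. The claim follows.

\textit{Step 2: Blocks.} Group consecutive rounds into blocks. A block is closed after the first round at which the product of its factors $\bar F(X_j)$ is at most $1/2$, or at time $\tau$. Let $L_i$ be the length of block $i$, and let $X$ be the length of its last round. Within the block, $P>1/2$ if $r$ and $t$ both precede the last round, and $P=1$ if both lie inside it. Since $(L_i-X)^2/4+X^2/2\ge L_i^2/6$, we get
\begin{equation}\label{eq:blocks}
\E\sum_iL_i^2\le6\tilde A .
\end{equation}
If $r$ is in block $i$ and $t$ is in block $l\ge i$, then $P(r,t)\le2^{-(l-i-1)}$. Let $M_i$ be the integral of $K_r$ over block $i$. Then
\[
\sqrt N\iint(P-Y)\le\sum_{i\le l}2^{-(l-i-1)/4}M_iL_l\le C\sum_i(M_i^2+L_i^2).
\]
Let $B_r$ be the time elapsed at $r$ since the start of the current block. H\"older's inequality over block $i$ gives
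\[
M_i^2\le\Big(\int K_r^4B_r\dd r\Big)^{1/2}\Big(\int B_r^{-1/3}\dd r\Big)^{3/2}\le\int K_r^4B_r\dd r+L_i^2 .
\]
The variable $B_r$ is $\mathcal F_r$-measurable, and $\int_0^\tau B_r\dd r=\sum_iL_i^2/2$. Step 1 thus gives $\E\sum_iM_i^2\le C\,\E\sum_iL_i^2$. Together with \eqref{eq:blocks}, this proves $\tilde A-A\le C\tilde A/\sqrt N$.

\textit{Step 3: The uniform distribution.} Here $\Dbl=\Dfix=1$ by Theorem \ref{th:uni}. Let $t+Z(t)$ be the fraction of the service times of a round that are at most $t$. End each round at $X=1/2$ if $Z(1/2)\ge0$, and at $X=1$ otherwise. Put $\zeta=\E[Z(1/2)^+]$. We have $Z(1)=0$, and $\E[Z(t)\mid Z(1/2)]=2(1-t)Z(1/2)$ for $t\in[1/2,1]$. By symmetry among the devices,
\[
\PP(T_n\le X)=\E[X]+\zeta,\qquad\E[\min\{T_n,X\}]=\E[X]-\E[X^2]/2+\zeta/4 .
\]
With $\alpha=\E[X^2]/(2\E[X])\le1/2$ and $\zeta\le1/4$, \eqref{eq:iid} gives
\[
\bar\Delta_n=1-\frac{\zeta(3/4-\alpha)}{\E[X]+\zeta}\le1-\frac\zeta5 .
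\]
The variable $Z(1/2)$ has mean zero and variance $1/(4N)$, and its fourth moment is at most three times its squared variance. H\"older's inequality gives $\zeta\ge1/(4\sqrt{3N})$, so $\zeta/5>1/(35\sqrt N)$.

\subsection{Proof of Theorem \ref{th:het}}
(a) Let device $1$ have service time $\epsilon$ with probability $\epsilon$, and $\infty$ otherwise. Let device $2$ have service time $1$. A fixed deadline $d<1$ never serves device $2$. A fixed deadline $d\ge1$ gives device $1$ an average AoI of at least $(1-\epsilon)/\epsilon$. Now draw the deadlines independently from $\{\epsilon,1\}$ so that each value occupies half of the time. By \eqref{eq:iid}, both devices have average AoI at most $1/2+2$.

(b) Cut the rounds of the given policy at $\tau$. Let $\omega(B)$ be the expected number of rounds that start before $\tau$ and have length in $B$. Then
\[
\int x\dd\omega=\tau,\qquad\int\frac{x^2}2\dd\omega\le A_n(\tau)\quad\text{for every }n .
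\]
Let $R_n$ be the expected number of receptions at device $n$ by time $\tau$. The AoI is at least the time since the last reception. The Cauchy--Schwarz and Jensen inequalities thus give $A_n(\tau)\ge\tau^2/(2(R_n+1))$.

We next use an elementary decoupling inequality, in the spirit of \cite{decoupling}. Condition as in \eqref{eq:causal}, put $p=F^{(n)}(d)$, and let $T'$ be an independent copy of $T_{n,j}$. The round serves device $n$ with probability $p$, and
\[
\E[F^{(n)}(X_j)]\ge\PP\big(T'\le\min\{T_{n,j},d\}\big)\ge p(1-p)+p^2/2\ge p/2 .
\]
Summing over the rounds gives $\int F^{(n)}\dd\omega\ge R_n/2$.

Draw the deadlines i.i.d.\ from the normalized restriction of $\omega$ to $[\epsilon,\tau]$, which is a finite measure. Put $\alpha_n=A_n(\tau)/\tau$, and take $\tau$ so large that $2\alpha_n<\tau$ for all $n$. By \eqref{eq:iid} and monotone convergence, the upper limit of the average AoI of device $n$ as $\epsilon\to0$ is at most
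\[
\frac{\int x^2\dd\omega}{2\tau}+\frac\tau{\int F^{(n)}\dd\omega}\le\alpha_n+\frac{2\tau}{R_n}\le\alpha_n+\frac{4\alpha_n}{1-2\alpha_n/\tau}.
\]
Since $\limsup_{\tau\to\infty}\alpha_n=\bar\Delta_n$, choosing $\tau$ large and then $\epsilon$ small proves the claim for all $N$ devices at once.

\end{document}
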